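# Cliques of influence and the spin-glass susceptibility of a voter model with quenched disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voter models with disordered links have been likened to spin glasses because single voters can be very slow to forget their initial opinions. We ask whether the likeness extends to the correlations between voters in the stationary state. We consider the link-update voter model on the giant component of an Erdős–Rényi graph with $N$ vertices and fixed mean degree $p>1$. A fraction $0<f<1$ of the links is antagonistic, and the link weights are gamma distributed with fixed mean and variance $s^2/p$. We prove that, for every $s>0$, the spin-glass susceptibility has a finite limit as $N\to\infty$, independent of $f$. For large $s$ this limit lies between two constant multiples of $s^2$. When $N\to\infty$ and then $s\to\infty$, the population splits into rigid, mutually uncorrelated cliques, which are the ponds of invasion percolation. The fraction of voters in cliques of size $n$ then decays as $n^{-3/2}$ for every $p>1$, and the stationary autocorrelation function has a closed form.

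## I. Introduction

In the voter model [1], individuals repeatedly adopt the opinions of their neighbours. Its tractability has made it a standard setting in which to study social heterogeneity, such as unequal update rates or weighted links [2].

Antagonistic links change its long-time behaviour. If they frustrate the network, consensus gives way to a fluctuating stationary state. For the antivoter model, this state has been studied through random walks, normal approximation and exact sampling [3]. For mixed signs, much is known about its uniqueness on infinite graphs [4]. We know of no earlier estimate of how its correlations grow with the disorder of a sparse weighted network.

Baron [5] combined antagonistic links with gamma-distributed weights on a sparse random graph. Using the spectrum of the signed Laplacian, he found that individual biases can be very long-lived. He attributed this to cliques of influence and compared it with spin-glass order [6]. The equations for individual biases are closed, however, and describe only the memory of an initial condition. They do not say whether cliques exist once that memory has gone, or how large they are.

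In this work we address that question through the spin-glass susceptibility $\chi$, which measures the number of others with whom a voter is correlated. Throughout, $p>1$ and $0<f<1$ are fixed and the limit $N\to\infty$ is taken first. We show that $\chi$ is finite for every heterogeneity $s$ (Theorem 1) and grows exactly like $s^2$, up to constant factors (Theorem 2). In the limit $s\to\infty$ we identify the cliques and find their sizes and lifetimes (Theorem 3). The model thus approaches a critical state without any tuning of $p$.

The idea that broadly distributed couplings reduce a problem to percolation goes back to Ambegaokar, Halperin and Langer [7]. Newman and Stein [8] related the ground states of a highly disordered spin glass to invasion percolation, whose ponds on trees are well understood [9]. Crossovers from weak to strong disorder have been studied for resistor networks and spanning trees [10]. These ideas suggest the exponent in Theorem 2. To prove it one must control the largest cliques, which are not rigid and whose time scales do not separate. We do so by bounding $\chi$ in terms of flip rates and electrical resistances.

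Sections II and III define the model and derive the equation for its correlations. Section IV treats a single clique to build intuition. Section V gives the thermodynamic limit and three general inequalities. We use these to estimate the susceptibility in Section VI and to describe the cliques in Section VII, and we conclude in Section VIII. The longer derivations are in the appendices.

## II. Voter model with quenched disorder

Each pair among $N$ voters is linked with probability $p/N$. Independently, each link $e$ has a sign $\zeta_e$, equal to $-1$ with probability $f$ and $+1$ otherwise, and a weight $J_e$ with density
$$\pi(J)=J^{k-1}e^{-J}/\Gamma(k).$$
In Ref. [5] the weights have mean $m/p$ and variance $s^2/p$, so that
$$k=\frac{m^2}{p s^2}.$$
Their overall scale only fixes the unit of time, and we have set it to one.

Voter $x$ holds an opinion $\sigma_x=\pm1$. For each link $e=xy$, it adopts the opinion $\zeta_e\sigma_y$ at rate $J_e$. We restrict the dynamics to the giant component $\mathcal G$. The biases obey $d\langle\sigma\rangle/dt=-L\langle\sigma\rangle$, where
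$$\langle u,Lu\rangle=\sum_{e=xy}J_e(u_x-\zeta_eu_y)^2 .$$
We write $d_x=\sum_yJ_{xy}$, and "w.h.p." means with probability tending to one as $N\to\infty$.

## III. Microscopic stationary correlations

Appendix A shows that $L$ is invertible w.h.p., so all stationary biases vanish. Let $C_{xy}=\langle\sigma_x\sigma_y\rangle$ in a stationary state. For $x\ne y$, the time derivative of $\langle\sigma_x\sigma_y\rangle$ is $-(LC+CL)_{xy}$. Hence
$$LC+CL=2R,\qquad C_{xx}=1, \tag{1}$$
where $R$ is diagonal, with
$$R_x=\sum_yJ_{xy}(1-\zeta_{xy}C_{xy})\in[0,2d_x].$$
This is twice the mean rate at which $x$ changes opinion. Equation (1) determines $C$: the difference $D$ of two solutions satisfies $\operatorname{tr}[D(LD+DL)]=0$, and so vanishes.

We study the spin-glass susceptibility and the stationary autocorrelation,
$$\chi_N=\frac1N\sum_{x,y\in\mathcal G}C_{xy}^2,\qquad 
\mathcal A_N(t)=\frac1N\sum_{x\in\mathcal G}\langle\sigma_x(0)\sigma_x(t)\rangle=\frac1N\operatorname{tr}(e^{-tL}C).$$
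The overlap $N^{-1}\sum_{x\in\mathcal G}\sigma_x\sigma'_x$ of two independent stationary samples has variance $\chi_N/N$. Spin-glass order would therefore require $\chi_N$ to be of order $N$.

## IV. Special case: a single clique

This section is heuristic and is not used in the proofs. Consider $n$ voters joined by very strong, unfrustrated links, with one link of weight $J$ to a rapidly fluctuating exterior. They move as one and contribute $n^2$ to $\sum C_{xy}^2$. Their values of $R_x$ add up to $nJ$, and their electrical resistance to the exterior is $1/J$. Their contribution is thus the square of the product of these two quantities. Lemma 2 below turns this observation into a general inequality.

Now insert the links of the network in decreasing order of weight. When the mean degree reaches $1+\epsilon$, the giant holds a fraction of order $\epsilon$ of the voters and is absorbing clusters of size about $\epsilon^{-2}$. The weights change by a constant factor when $\epsilon$ changes by order $k$. These clusters should therefore be rigid for $\epsilon\gg k$, and the largest of them should give $\chi\approx k\cdot k^{-2}$.

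## V. The thermodynamic limit and general bounds

The neighbourhood of a random voter converges to a Galton–Watson tree with Poisson($p$) offspring and root $o$. Membership of $\mathcal G$ corresponds to this tree being infinite [11]. Let $\theta(c)$ be the survival probability for Poisson($c$) offspring. We use the mass-transport principle: the expected mass that the root sends equals the expected mass that it receives [12].

On a tree, the signs can be removed by relabelling opinions, so there $L$ denotes the ordinary weighted Laplacian. Consider the walk that crosses each incident link $e$ at rate $J_e$. It does not explode [12], and on the infinite tree it is transient [13]. Write $P_t=e^{-tL}$ and $G=\int_0^\infty P_t\,dt$.

Let $h(x,y)$ be the probability that independent walkers started at $x$ and $y$ ever meet. Then $h$ solves Eq. (1), with $R_x=\sum_yJ_{xy}[1-h(x,y)]$. We set $h=R=0$ on finite trees.

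**Theorem 1.** *Fix $p>1$, $0<f<1$ and $k>0$. As $N\to\infty$, in probability,*
$$\chi_N\to\chi:=\mathbb E\sum_xh(o,x)^2<\infty,\qquad 
\mathcal A_N(t)\to\mathcal A(t):=\mathbb E\sum_xP_t(o,x)h(o,x).$$
*Near a uniformly chosen voter of $\mathcal G$, the values $|C_{xy}|$ converge in distribution to the values $h(x,y)$ on the infinite tree. None of these limits depends on $f$.*

The proof is in Appendix A. Frustration is essential, since for $f=0$ one has $\chi_N=|\mathcal G|^2/N$.

The next three lemmas concern the infinite tree and are proved in Appendix B. For a finite set $S$, let $R(S)=\sum_{x\in S}R_x$, and let $J(\partial S)$ be the total weight of the links leaving $S$.

**Lemma 1.** *For finite $S$,*
$$R(S)=\sum_{x\in S,\;x'\notin S}J_{xx'}\sum_{y\in S}[h(x,y)-h(x',y)]\le |S|\,J(\partial S).$$

**Lemma 2.** *Let $G'$ be a symmetric kernel constructed from the tree, and possibly from independent marks, without reference to the root. If $G\le G'$ as quadratic forms on finitely supported functions, then*
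$$\chi\le\mathbb E\sum_yR_oR_y\,G'(o,y)^2 .$$

**Lemma 3.** *For finite nonempty sets $S\subset T$,*
$$\sum_{x,y\in S}h(x,y)^2\ge\frac{|S|^4}{\big[\,|T|\,J(\partial T)\max_{x\in S}G(x,x)\big]^2}.$$

## VI. The effect of distributed interaction strength on the susceptibility

**Theorem 2.** *For every $p>1$ there are constants $K$ and $k_0>0$ such that*
$$\frac1{Kk}\le\chi\le\frac Kk\qquad\text{for }0<k\le k_0 .$$
*That is, $\chi$ is of exact order $s^2/m^2$ as $s/m\to\infty$.*

From now on $k$ is small. The letter $K$ denotes constants that depend only on $p$ and on the order of any moment being taken. We write $\|X\|_q$ for the $L^q$ norm of a random variable. The resistance of a path is the sum of $1/J_e$ along it.

### A. Cells and pieces

Let $c(t)=p\,\mathbb P(J>t)$ and $\delta=2pk$. The density of $\log J$ at $\log t$ is $t^ke^{-t}/\Gamma(k)$, and
$$ke^{-t}\,\mathbb P(J\le t)\le \frac{t^ke^{-t}}{\Gamma(k)}\le2k. \tag{2}$$
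In particular $c(t/e)-c(t)\le\delta$. If $c(t)\ge1$ and $J$ is conditioned to exceed $t$, then $t/J$ lies in $[0,1]$ and has mean at most $2\delta$. For $\ell$ independent such links, the exponential moment of the sum gives
$$\Big\|\sum t/J_e\Big\|_q\le K(1+\delta\ell). \tag{3}$$

Put $\epsilon=A\delta$, where the constant $A=A(p)\ge10$ is fixed in Appendix C. Define $J_0$ by $c(J_0)=1+\epsilon$, and let $J_j=e^{-j}J_0$. A link has *level* $0$ if $J_e>J_0$, and level $j\ge1$ if $J_j<J_e\le J_{j-1}$. Set $\epsilon_0=\epsilon$ and $\epsilon_j=c(J_{j-1})-1$ for $j\ge1$. For $j\ge1$, the mean number of level-$j$ links at a vertex is
$$\Delta_j=\epsilon_{j+1}-\epsilon_j\le\delta\le\epsilon_j/10 .$$

A *junction* is a vertex with at least three infinite branches made of level-0 links. Let $\mathbb P^*$ be the law conditioned on $o$ being a junction, and put $\mu=(1+\epsilon)[1-\theta(1+\epsilon)]$, so that $\epsilon/2\le1-\mu\le\epsilon$. The standard decomposition of a Galton–Watson tree [13] gives the following description.

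- The root is a junction with probability of exact order $\epsilon^3$.
- Under $\mathbb P^*$, the junctions in its level-0 cluster form a Galton–Watson tree. The offspring numbers are Poisson with mean $O(\epsilon)$, conditioned to be at least three at the root and at least two elsewhere.
- Adjacent junctions are joined by *chains* of independent geometric lengths, with mean $1/(1-\mu)$.
- Every junction and chain vertex carries an independent Poisson($\mu$) Galton–Watson tree, its *bush*.

Call a level-0 link *weak* if its weight lies in the lowest fraction $10\epsilon$ of the level-0 distribution. By the lower bound in Eq. (2), weak links have weight at most $KJ_0$. From every chain that contains a weak link, delete the weakest link. The infinite level-0 clusters then break into components, which we call *cells*.

A chain stays intact with probability at most $(1-\mu)/(10\epsilon)\le1/10$, so the cells are finite. Each contains a junction, and we choose one of its junctions uniformly as its root.

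Under $\mathbb P^*$, let $Q$ be the cell of $o$. We grow a family of sets outwards from $Q$. The *piece* behind a link of level $j\ge1$ is the cluster of its far endpoint formed by links of level less than $j$. We call that link its entry link and $j$ its level.

The children of $Q$ are the pieces behind all its links of positive level. The children of a finite piece are the pieces behind all its boundary links other than its entry link. Infinite pieces have no children. Levels never decrease along a line of descent. Each link leads to a fresh subtree, so the family is a multitype branching process.

Every vertex of the infinite tree can be assigned to such a family. Let $O_j$ be the union of the infinite clusters of links of level at most $j$. These sets exhaust the tree. For $j\ge1$, the set $O_j\setminus O_{j-1}$ consists of finite clusters of links of level less than $j$. Almost surely, each is connected to $O_{j-1}$ through level-$j$ links and other such clusters. Attach each along a route with the fewest level-$j$ links, choosing the heaviest first link in case of a tie.

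This gives a spanning forest with one tree for each cell. Each tree consists of the cell and some of its finite descendants.

### B. The flip rate behind a piece

Let $B$ be the cell $Q$, with level $i=0$, or a finite piece of level $i$. Let $U_B$ be the union of $B$ and all its finite descendants. For $x\in U_B$, let $\rho_B(x)$ be the resistance of the part of the path from $o$ to $x$ that lies in $B$, including the entry link if there is one. We need to bound
$$r_B=R(U_B),\qquad t_B=\sum_{x\in U_B}R_x\,\rho_B(x).$$

Applying Lemma 1 to each piece separately would be wasteful, because most links lead to small pieces that simply follow their parent. Call a descendant of level $i+l$ *large* if its size exceeds $\epsilon_i^{-2}e^{-l}$. Infinite pieces are large. Cutting the entry links of the large descendants divides $U_B$ into *groups* $T$. Let $T_B$ be the group containing $B$, and define
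$$\bar r_B=\sum_T|T|\,J(\partial T),\qquad 
\bar t_B=|T_B|+\sum_T|T|\sum_{e\in\partial T}J_e\,\rho_B(e),$$
where $\rho_B(e)$ is evaluated at the endpoint of $e$ in $T$. Appendix C shows that the groups are finite. We claim that
$$r_B\le\bar r_B,\qquad t_B\le\bar t_B. \tag{4}$$

The first inequality follows from Lemma 1. That lemma also bounds the contribution to $t_B$ of each $T\ne T_B$, since $\rho_B$ is constant on such a group.

The contribution of $T_B$ is $\sum_eR(S_e)/J_e$. Here $e$ runs over the links of $B$ and its entry link, and $S_e$ is the part of $T_B$ behind $e$. Apply the identity in Lemma 1 to each $S_e$. The terms coming from $e$ itself telescope along the path to each $y\in T_B$, and total at most $|T_B|$. Each other boundary link $e'$ contributes at most $|T_B|J_{e'}\rho_B(e')$ in all. This proves Eq. (4).

For a piece, $\bar r_B$ and $\bar t_B$ depend only on its entry link and the subtree behind it. Their moments are estimated in Appendix C, with the following result.

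**Lemma 4.** *Under $\mathbb P^*$, the variable $\epsilon^2|Q|$ and the number $n_Q$ of chains incident to junctions of $Q$ have all moments bounded uniformly in $k$, and*
$$\|\bar r_Q\|_4\le KJ_0\epsilon^{-2},\qquad \|\bar t_Q\|_2\le K\epsilon^{-2},\qquad \mathbb E^*\sum_{x\in Q}\rho_Q(x)\le \frac{K}{\epsilon^2J_0}.$$
*For the piece $B$ behind a link of level $j\ge1$, with all quantities set to zero when $B$ is infinite,*
$$\mathbb E|B|\le\frac1{\epsilon_j},\qquad \mathbb E\sum_{x\in B}\rho_B(x)\le\frac K{\epsilon_jJ_j},\qquad \mathbb E\big[(\bar r_B/J_j)^2+\bar t_B^{\,2}\big]\le K\epsilon_j^{-3}.$$

### C. Upper bound

Let $\gamma_x$ be the forest path from $x$ to the root $v(x)$ of its tree. From a junction $v$, send a unit flow $I_v$ to infinity along all the level-0 chains, splitting it equally among the onward chains at every junction. Define
$$\Gamma(x,y)=\sum_{e\in\gamma_x\cap\gamma_y}\frac1{J_e},\qquad 
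\Phi(v,v')=\sum_e\frac{I_v(e)I_{v'}(e)}{J_e}.$$
Following $\gamma_x$ and then $I_{v(x)}$ gives a unit flow from $x$ to infinity. Thomson's principle, applied to linear combinations of these flows, shows that $G\le G'$ with
$$G'(x,y)=2\Gamma(x,y)+2\Phi(v(x),v(y)).$$

We insert this in Lemma 2 and transport each vertex's mass to the root of its tree. In the term involving $\Phi$ we also use $2rr'\le r^2+r'^2$. Since roots are junctions, the result is
$$\chi\le K\epsilon^3\,\mathbb E^*\Big[\sum_{x,y\in U_Q}R_xR_y\Gamma(x,y)^2+r_Q^2\sum_v\Phi(o,v)^2\Big]. \tag{5}$$
Here paths are measured from $o$, and the sums have been enlarged from the forest tree to the whole family.

**The second term.** Let $v$ be a junction $n\ge1$ chains away from $o$, and let $a_v$ be the flow $I_o$ arriving at $v$. Then $a_v\le2^{-n}$, and these values sum to one for each $n$.

On each chain between $o$ and $v$ we have $|I_oI_v|\le a_v$. Now fix one of the $n+1$ junctions on this path. The chains that hang from it at depth $b\ge1$ contribute at most $2^{1-b}a_v$ to the sum of $|I_oI_v|$. The sum over all chains is therefore at most $3(n+1)a_v$. For $v=o$ it is at most one.

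Given the tree of junctions, each chain resistance has $L^4$ norm at most $K/J_0$, by Eq. (3). Minkowski's inequality gives
$$\Big\|\sum_v\Phi(o,v)^2\Big\|_2\le\frac K{J_0^2}\sum_{n\ge0}(n+1)^22^{-n}\le \frac K{J_0^2}. \tag{6}$$
By Lemma 4, the second term in the bracket of Eq. (5) has mean at most $K\epsilon^{-4}$.

**The first term.** Let $\varrho_B$ be the resistance from $o$ to the vertex at which $B$ is attached, with $\varrho_Q=0$. Splitting the common part of two paths among the members of the family gives
$$\Gamma(x,y)^2\le\sum_{B:\;x,y\in U_B}\big[\rho_B(x)\rho_B(y)+2\varrho_B\,\rho_B(x)\big].$$
By Eq. (4), the first term is at most $\sum_B(\bar t_B^{\,2}+2\varrho_B\bar r_B\bar t_B)$.

Let $M_j$ be the expected number of vertices in $Q$ and its finite descendants of level at most $j$. Let $W_j$ be the expected sum of their resistances to $o$. These vertices have on average $\Delta_jM_j$ children of level $j$. Summing over successive generations within level $j$, and using Lemma 4,
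$$M_j\le\frac{M_{j-1}}{1-\Delta_j/\epsilon_j},\qquad 
W_j\le\frac{W_{j-1}+K\Delta_jM_j/(\epsilon_jJ_j)}{1-\Delta_j/\epsilon_j}.$$
For $0\le x\le1/10$ we have $(1-x)^{-1}\le(1+x)^{3/2}$, and $1+\Delta_j/\epsilon_j=\epsilon_{j+1}/\epsilon_j$. Also $J_j/J_{j-1}=1/e$. Iteration yields
$$M_j+J_jW_j\le K\epsilon^{-2}(\epsilon_j/\epsilon)^{3/2}.$$
The subtree behind a link is independent of the path leading to it. The mean of the first term is therefore at most
$$K\epsilon^{-4}+K\sum_{j\ge1}\Delta_j(M_j+J_jW_j)\,\epsilon_j^{-3}
\le K\epsilon^{-4}+K\epsilon^{-7/2}\int_\epsilon^\infty x^{-3/2}dx\le K\epsilon^{-4}.$$
Equation (5) now gives $\chi\le K/\epsilon\le K/k$.

### D. Lower bound

Under $\mathbb P^*$, the event $|Q|\ge\epsilon^{-2}$ has probability bounded away from zero. Indeed, with probability at least $1/K$ a given chain begins with $\lceil1/\epsilon\rceil$ links that are not weak. Each bush along these links has at least $\epsilon^{-2}$ vertices with probability at least $\epsilon/K$.

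For $x\in Q$, Thomson's principle gives $G(x,x)\le2\rho_Q(x)+2\Phi(o,o)$. We apply Markov's inequality, using Lemma 4 and Eq. (6). For a large constant $K_1$, the following hold together with probability at least $1/K$:
$$|Q|\ge\epsilon^{-2},\qquad n_Q\le K_1,\qquad \sum_{x\in Q}G(x,x)\le\frac{K_1}{\epsilon^2J_0},\qquad |T_Q|\,J(\partial T_Q)\le\frac{K_1J_0}{\epsilon^2}.$$
On this event, $S=\{x\in Q:G(x,x)\le2K_1/J_0\}$ has at least $\epsilon^{-2}/2$ elements. Lemma 3 with $T=T_Q$ gives
$$\sum_{x,y\in Q}h(x,y)^2\ge\epsilon^{-4}/K.$$
Share this sum equally among the junctions of $Q$, of which there are at most $n_Q$. Mass transport gives $\chi\ge\epsilon^3\epsilon^{-4}/K\ge1/(Kk)$. This proves Theorem 2. ∎

## VII. The size and lifetime of cliques at strong disorder

To compare different values of $k$, give each link a label $\omega_e$ uniform on $(0,p)$, and define its weight by $c(J_e)=\omega_e$. Then
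$$k\log J_e\to\log(1-\omega_e/p)\qquad(k\to0). \tag{7}$$

On the infinite tree, let $u(x)$ be the infimum of the values $c$ for which $x$ lies in an infinite cluster of links with labels at most $c$. The *pond* $\Pi(x)$ is the cluster of $x$ formed by labels below $u(x)$. Almost surely the ponds are finite and partition the tree, and different ponds have different values of $u$ [9].

**Theorem 3.** *Fix $p>1$ and let $k\to0$.*

*(a) For all $x,y$ within any fixed distance of the root of the infinite tree, $h(x,y)$ tends in probability to $1$ if $x$ and $y$ lie in the same pond, and to $0$ otherwise.*

*(b) The fraction of all voters who belong to such a clique of size $n$ is*
$$\mathcal P_n=\int_1^p\theta(c)\,\frac{e^{-cn}(cn)^{n-1}}{(n-1)!}\,dc\;\sim\;\sqrt{\frac2\pi}\;n^{-3/2}\qquad(n\to\infty).$$

*(c) For every $z>0$,*
$$\mathcal A(e^{z/k})\to\theta(p)-\theta\big(p(1-e^{-z})\big).$$

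*Proof.* (a) For a link $xy$ inside a pond $\Pi$, Lemma 1 gives $J_{xy}[1-h(x,y)]\le|\Pi|J(\partial\Pi)$. By Eq. (7), $h(x,y)\to1$. This extends to all pairs in $\Pi$, because $1-h$ satisfies the triangle inequality, as one sees by letting the walkers coalesce.

Suppose next that $u(y)<c<u(x)$. Write $c=p(1-e^{-z})$ and $t=e^{z/k}$. Since $tJ(\partial\Pi(x))\to0$, with probability tending to one neither walker crosses $\partial\Pi(x)$ before time $t$. By Cauchy–Schwarz,
$$h(x,y)\le o(1)+P_{2t}(y,y)^{1/2}\max_{x'\in\Pi(x)}\Big[\sum_wh(x',w)^2\Big]^{1/2}. \tag{8}$$

Choose $c'\in(u(y),c)$. The cluster of $y$ with labels at most $c'$ is transient and does not depend on $k$. By Eq. (7) and Rayleigh monotonicity, $P_{2t}(y,y)\le G(y,y)/(2t)$ is exponentially small in $1/k$. By Theorem 2 and mass transport, the maximum in Eq. (8) is at most $1/k$ with probability tending to one. Hence $h(x,y)\to0$.

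(b) This is the usual calculation for ponds [9]. The cluster of $o$ with labels below $c$ has size $n$ with probability $e^{-cn}(cn)^{n-1}/n!$. As $c$ increases, it acquires a link to an infinite cluster at rate $n\theta(c)$. This gives the integral. The asymptotic form follows from Stirling's formula, Laplace's method and $\theta(1+x)\sim2x$.

(c) Take $c$ and $t$ as above. If $u(o)>c$, the walker remains in $\Pi(o)$ until time $t$ with probability tending to one, so $\sum_xP_t(o,x)h(o,x)\to1$. If $u(o)<c$, this sum tends to zero by the estimate used in Eq. (8). The event that the tree is infinite and $u(o)>c$ has probability $\theta(p)-\theta(c)$. ∎

## VIII. Discussion and conclusion

The cliques proposed in Ref. [5] are present in the stationary state, and at strong disorder they are the ponds of invasion percolation. Both the exponent and the amplitude of the tail of their size distribution are independent of $p$. Cutting this tail off at $n$ of order $s^4$ reproduces the law $\chi\asymp s^2$ of Theorem 2.

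There is no stationary spin-glass order at any finite $s$, even where the effective-medium spectrum of Ref. [5] appears to reach zero. The model instead resembles a glass whose transition lies at zero temperature, with $k$ in the role of temperature. By Theorem 3(c), the stationary autocorrelation does not decay until times of about $[p/(p-1)]^{1/k}$. The susceptibility grows only as the logarithm of this time.

Several questions remain. We have not shown that $k\chi$ converges, and we have not treated the node-centred update rule. We have also taken $N\to\infty$ before $s\to\infty$. Since critical clusters have size of order $N^{2/3}$, we expect that $\chi_N$ is of order $\min(s^2,N^{1/3})$ when the two grow together, but we have not proved this.

## Appendix A: Derivation of the thermodynamic limit

In this appendix $k$ is fixed, and $\|\cdot\|_q$ denotes the Schatten norm of a matrix. The notation $O_P(N)$ means a quantity whose ratio to $N$ is tight.

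### 1. A frustrated expanding core

We use two published results. The first is due to Ding, Lubetzky and Peres [14]. Fix $c>1$ and put $\mu=c[1-\theta(c)]$. Any property that holds w.h.p. in the following model also holds w.h.p. for the giant component at mean degree $c$.

1. Draw $N$ independent Poisson degrees with a common Gaussian mean, itself of mean $c-\mu$ and variance $1/N$. Keep those that are at least three, conditioned on having an even sum.
2. Form a random multigraph with these degrees, called the kernel.
3. Replace its edges by paths of independent geometric lengths with mean $1/(1-\mu)$.
4. Attach an independent Poisson($\mu$) Galton–Watson tree to every vertex.

The second result is that a random multigraph with prescribed degrees, all at least three and at most logarithmic in its size, is w.h.p. an edge expander [15]. By Cheeger's inequality, its normalised Laplacian has a gap bounded away from zero.

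Apply these results to the links of weight above a small threshold $J_\circ$, which have mean degree $c\in[(1+p)/2,p)$. Let $\Omega$ be the vertex set of the kernel. After $\Omega$ is removed from this graph, every empirical moment of the size of a vertex's component is bounded w.h.p., by a constant independent of $c$. This follows from the model above and, outside the giant, from subcritical duality [11].

Now add the remaining links. If $p-c$ is small enough, the resulting mergers are dominated by a subcritical branching process. We fix $J_\circ$ accordingly. The components $T$ of $\mathcal G\setminus\Omega$ then satisfy
$$\sum_T|T|^q=O_P(N)\quad\text{for every }q. \tag{A1}$$

Give each of the $M$ kernel edges the product of the signs on its path, and let $\nabla$ be the signed gradient on the kernel. We claim that w.h.p.
$$\nabla^{\mathsf T}\nabla\ge g \tag{A2}$$
for some constant $g>0$.

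Suppose that $u$ violates this inequality. Since $\big||u_v|-|u_w|\big|\le|(\nabla u)_{vw}|$, the unsigned gap forces $|u|$ to be close to a constant. More precisely, all but $O(g)M$ edges have $|u|$ at least half its degree-weighted root-mean-square value at both ends. The signs of $u$ then satisfy all but $O(g)M$ edges.

However, after any given $aM$ edges are deleted, the cycle rank is at least $(1/3-a)M$. Conditioning on the signs of a spanning forest shows that the remainder is unfrustrated with probability at most $\max(f,1-f)^{(1/3-a)M}$. For small $a$, a union bound over the deleted edges proves (A2). In particular, $L$ is invertible w.h.p.

### 2. A bound on the correlation matrix

Write $G=L^{-1}$. In an eigenbasis of $L$, Eq. (1) reads
$$C_{ab}=\frac{2\sqrt{\lambda_a\lambda_b}}{\lambda_a+\lambda_b}\,(G^{1/2}RG^{1/2})_{ab}.$$
The prefactors form a positive semidefinite matrix with unit diagonal. Entrywise multiplication by such a matrix contracts every Schatten norm [16], so $\|C\|_4\le\|R^{1/2}GR^{1/2}\|_4$.

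Block inversion gives
$$G=\bigoplus_TG_T+HG_{\Omega\Omega}H^{\mathsf T},$$
where $G_T=(L_{TT})^{-1}$ and $H$ is signed harmonic extension from $\Omega$. Each row of $H$ has absolute sum at most one. Multiplying the $TT$ block of Eq. (1) by $G_T$ and taking the trace,
$$\sum_{x\in T}R_xG_T(x,x)=|T|-\operatorname{tr}(H_{T\Omega}C_{\Omega T})\le2|T|.$$
By (A1), the block-diagonal part contributes $O_P(N^{1/4})$ to the norm.

For the other part, Jensen's inequality gives $H^{\mathsf T}RH\le r$. Here $r$ is diagonal, and $r_v$ is twice the sum of $d_x$ over $v$ and the components adjacent to it. Degrees and weighted degrees have all moments, so (A1) and Hölder's inequality give $\|r\|_8^8=O_P(N)$.

Let $\rho$ be the diagonal matrix of resistances of the kernel paths. These are at most the path lengths divided by $J_\circ$, so $\|\rho\|_8^8=O_P(N)$. Discarding all other links gives
$$G_{\Omega\Omega}\le(\nabla^{\mathsf T}\rho^{-1}\nabla)^{-1}\le V\rho V^{\mathsf T},\qquad V=(\nabla^{\mathsf T}\nabla)^{-1}\nabla^{\mathsf T}.$$
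By (A2) and Hölder's inequality for Schatten norms, this part contributes at most $\|r\|_8\|\rho\|_8/g$. Altogether,
$$\|C\|_4^4=O_P(N). \tag{A3}$$

### 3. Passing to the tree

Let $\mathcal HX=LX+XL$. For $\eta>0$, let $C^\eta$ have unit diagonal and satisfy $(\mathcal H+\eta)C^\eta=0$ off the diagonal. The difference $D=C-C^\eta$ has zero diagonal, so
$$\langle D,(\mathcal H+\eta)D\rangle=\eta\langle D,C\rangle$$
in the Hilbert–Schmidt inner product. By Cauchy–Schwarz,
$$\|D\|_2^2\le\eta\langle C,(\mathcal H+\eta)^{-1}C\rangle\le\operatorname{tr}\big[C^2\,\eta(L+\eta)^{-1}\big]\le\|C\|_4^2\,\big\|\eta(L+\eta)^{-1}\big\|_2 .$$
The Laplacian of an infinite tree has no square-summable zero mode. Local convergence and (A3) therefore show that $\|D\|_2^2/N\to0$ in probability, when $N\to\infty$ and then $\eta\to0$.

If $\tau$ is the meeting time of two walkers, $C^\eta_{xy}$ is the mean of $e^{-\eta\tau}$ times the product of the signs they cross before meeting. With $p_t$ the unsigned transition kernel,
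$$|C^\eta_{xy}|\le\sum_w(2d_w+\eta)\int_0^\infty e^{-\eta t}p_t(x,w)p_t(y,w)\,dt .$$
Indeed, the right side is at least one when $x=y$, and we may apply the strong Markov property at $\tau$. Since $|C^\eta_{xy}|\le1$, pairs at distance greater than $2\ell$ contribute to $\|C^\eta\|_2^2/N$ at most
$$\frac2N\sum_w(2d_w+\eta)\int_0^\infty e^{-\eta t}\,\mathbb P_w(\text{the walker travels further than }\ell\text{ by time }t)\,dt .$$
By local convergence and non-explosion, this vanishes when $N\to\infty$ and then $\ell\to\infty$.

For nearby pairs, $C^\eta_{xy}$ converges to the tree value of $\mathbb E_{x,y}e^{-\eta\tau}$, multiplied by the sign of the path from $x$ to $y$. That value increases to $h(x,y)$ as $\eta\to0$. This proves the convergence of $\chi_N$ and of the local correlations. The limit $\chi$ is finite by (A3). Finally, $|\operatorname{tr}(e^{-tL}D)|\le\sqrt N\|D\|_2$ gives the convergence of $\mathcal A_N(t)$. ∎

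## Appendix B: Derivation of the general bounds

**Lemma 1.** Evaluate the quadratic form of $Lh+hL=2R$ on the indicator $\mathbf 1_S$. This gives $R(S)=\langle L\mathbf 1_S,h\mathbf 1_S\rangle$, which is the stated identity. The inequality follows from $0\le h\le1$. ∎

**Lemma 2.** For kernels defined without reference to the root, put
$$\operatorname{Tr}X=\mathbb EX(o,o),\qquad \|X\|^2=\mathbb E\sum_yX(o,y)^2.$$
Mass transport makes $\operatorname{Tr}$ a trace [12]. Dynkin's formula for the two walkers gives
$$h=P_thP_t+2\int_0^tP_aRP_a\,da .$$
By Theorem 1, $\|h\|<\infty$. Since $L$ has no zero mode, the first term tends to zero as $t\to\infty$. Thus $h=2\int_0^\infty P_aRP_a\,da$.

All these kernels have nonnegative entries, so by monotone convergence we may replace $R$ in this integral by a bounded truncation. Left and right multiplication by $L$ commute. Their joint spectral measure $\nu$ at $R$ is positive and satisfies $\operatorname{Tr}(RP_aRP_b)=\int e^{-a\lambda-b\lambda'}d\nu$. Therefore
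$$\Big\|2\int_0^\infty P_aRP_a\,da\Big\|^2=\int\frac{4\,d\nu}{(\lambda+\lambda')^2}\le\int\frac{d\nu}{\lambda\lambda'}=\|R^{1/2}GR^{1/2}\|^2 .$$

It remains to replace $G$ by $G'$. Let $X=R^{1/2}(L+\eta)^{-1}R^{1/2}$ and $X'=R^{1/2}G'R^{1/2}$, where we may assume $\|X'\|<\infty$. The operator $X$ is bounded and positive, and $X'-X$ is positive semidefinite. Approximating $X^{1/2}$ by kernels of finite range gives $\operatorname{Tr}[X(X'-X)]\ge0$. Hence $\|X\|\le\|X'\|$, and we let $\eta\to0$. ∎

**Lemma 3.** We count collisions, as in Ref. [17]. Two walkers started together at $w$ spend an expected time $G(w,w)/2$ together. Let $g_S=\max_{w\in S}G(w,w)$. Walkers started at $x$ and $y$ then spend an expected time at most $h(x,y)g_S/2$ together in $S$.

Summing over $x,y\in S$ and using Cauchy–Schwarz twice,
$$\frac{g_S}2\sum_{x,y\in S}h(x,y)\ge\frac1{|S|}\int_0^\infty\langle\mathbf 1_S,P_t\mathbf 1_S\rangle^2dt\ge\frac{2\eta}{|S|}\langle\mathbf 1_S,(L+\eta)^{-1}\mathbf 1_S\rangle^2 .$$
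The trial function $\mathbf 1_T$ shows that the last inner product is at least $|S|^2/[J(\partial T)+\eta|T|]$. Taking $\eta=J(\partial T)/|T|$ gives
$$\sum_{x,y\in S}h(x,y)\ge\frac{|S|^3}{g_S|T|J(\partial T)}.$$
A final application of Cauchy–Schwarz proves the lemma. ∎

## Appendix C: Moments of cells and pieces

### 1. Sizes and heights

The size $Z$ of a level-$j$ piece has the Borel distribution with parameter $c=1+\epsilon_j$. Let $H$ be its height. The standard estimates are
$$\mathbb P(Z=n)\le Kn^{-3/2}e^{-\epsilon_j^2n/K},\qquad \mathbb P(Z=\infty)\le2\epsilon_j,\qquad \mathbb P(n\le H<\infty)\le\frac Kne^{-\epsilon_jn/K}. \tag{C1}$$
On the event $Z<\infty$, the moments of $\epsilon_j^2Z$ of order at least one are thus at most $K\epsilon_j$. So are the moments of $\epsilon_jH$ of order at least two. The same bounds hold for bushes, with $j=0$.

Moreover, $\mathbb E[Z;Z<\infty]=\theta'(c)/\theta(c)$. The function $\theta$ is concave on $[1,\infty)$, because its inverse $\sum_{n\ge0}\theta^n/(n+1)$ is convex. Hence $\mathbb E[Z;Z<\infty]\le1/\epsilon_j$. By Eq. (3),
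$$\mathbb E\sum_{x\in B}\rho_B(x)\le \frac K{J_j}\,\mathbb E[Z(1+\delta H);Z<\infty]\le \frac K{\epsilon_jJ_j}.$$

For the cell, explore the chains one at a time. The junctions reached through intact chains form a uniformly subcritical branching process, so $n_Q$ has exponential tails. If $X_a$ is a nonnegative function of the $a$th chain explored, then
$$\Big\|\sum_{a\le n_Q}X_a\Big\|_q\le\|X_1\|_q\sum_a\mathbb P^*(n_Q\ge a)^{1/q}\le K\|X_1\|_q .$$
Let $\ell_Q$ and $\rho^{\rm ch}$ be the total length and resistance of these chains. It follows that $\epsilon\ell_Q$ and $J_0\rho^{\rm ch}$ have bounded moments. The cell carries at most $\ell_Q+1$ independent bushes. By (C1), $\epsilon^2|Q|$ and $\epsilon H_Q$ have bounded moments, where $H_Q$ is the greatest height of a bush. Together with Eq. (3), this gives the bound on $\sum_{x\in Q}\rho_Q(x)$ in Lemma 4.

### 2. The groups

Fix $B$, of level $i$, and measure levels relative to $i$. For $x\in U_B$, let $b(x)$ be the relative level of the member of its group nearest to $B$. Define
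$$Y=\epsilon_i^2\sum_{x\in U_B}e^{-b(x)/4}+\sum_{\text{large descendants}}e^{-3l/4},$$
where $l$ is the relative level of the descendant. We show that, for a small constant $\alpha>0$,
$$\mathbb E\big[e^{\alpha Y}\mid B\big]\le e^{2\alpha\epsilon_i^2|B|}. \tag{C2}$$

Let $Y_x$ be the contribution of a vertex $x$, the pieces attached to it and their descendants. It suffices to prove that
$$\log\mathbb Ee^{\alpha Y_x}\le\phi_b:=2\alpha\epsilon_i^2e^{-b/4},\qquad b=b(x).$$
We use induction on the number of generations retained. The children of $x$ at relative level $l\ge b$ are Poisson in number, with mean at most $\delta$. Let $Y'$ be the contribution of one such child together with its descendants, and let $Z$ be its size. By (C1), three terms bound $\mathbb E(e^{\alpha Y'}-1)$.

- A child that is not large stays in the group of $x$ and has $Z\phi_b\le1$. It contributes at most
$$2\phi_b\,\mathbb E[Z;Z\le\epsilon_i^{-2}e^{-l}]\le K\alpha\epsilon_ie^{-b/4}e^{-l/2}.$$
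- Since $\epsilon_{i+l}\le(1+l)\epsilon_i$, a child is large with probability at most $K\epsilon_ie^{l/2}$. Its own term $e^{-3l/4}$ contributes at most $K\alpha\epsilon_ie^{-l/4}$.
- A large finite child starts a new group. For small $\alpha$, its vertices and their descendants contribute at most
$$e^\alpha\,\mathbb E[e^{Z\phi_l}-1;Z<\infty]\le K\phi_l/\epsilon_i\le K\alpha\epsilon_ie^{-l/4}.$$

The exponential formula for Poisson sums now gives
$$\log\mathbb Ee^{\alpha Y_x}\le\alpha\epsilon_i^2e^{-b/4}\,(1+K\delta/\epsilon_i).$$
This last constant $K$ does not depend on $A$. We fix $A\ge\max(K,10)$, which closes the induction and proves (C2).

In particular, all groups are finite. For a piece, (C1) and (C2) give $\mathbb E[e^{\alpha Y}-1;Z<\infty]\le K\epsilon_i$, so every moment of $Y$ is at most $K\epsilon_i$. For the cell, (C2) gives $\mathbb E[Y^q\mid Q]\le K(1+\epsilon^2|Q|)^q$, so every moment is bounded.

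### 3. Completion of Lemma 4

Put $n_B=1$ when $B$ is a piece. Apart from the entry link of $B$, or the deleted weak links of the cell, every boundary link of a group is the entry link of a large descendant. If the group has $b(x)=b$, that descendant has relative level $l\ge b$, and the link has weight at most $e^{1-l}J_i$. Hence $J(\partial T)\le KJ_ie^{-b/4}(n_B+Y)$. Summing over groups,
$$X:=\epsilon_i^2\,\bar r_B/J_i\le KY(n_B+Y).$$
The moments of $X$ are therefore at most $K\epsilon_i$ for a piece and at most $K$ for the cell.

Finally, condition on everything except the weights inside the piece, or inside the bushes of the cell. This fixes the groups and their boundary weights. By Eq. (3), each $J_i\rho_B(e)$ has conditional $L^2$ norm at most $K\Xi$, where
$$\Xi=1+\delta H\ \text{ for a piece},\qquad \Xi=1+\delta H_Q+J_0\rho^{\rm ch}\ \text{ for the cell}.$$
Also $|T_B|\le\bar r_B/J_i$, because $J(\partial T_B)\ge J_i$. Minkowski's inequality gives
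$$\mathbb E(\epsilon_i^2\,\bar t_B)^2\le K\,\mathbb E(\Xi^2X^2).$$
For the cell this is at most $K$. For a piece it is at most $K\,\mathbb E[X^2+X^4+(\epsilon_iH)^4;Z<\infty]\le K\epsilon_i$. ∎
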